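# Hidden Modulators Are Identifiable: Rigidity and Extrapolation under Random Indexing

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept modulation model generates data along a chain $A\to\Lambda\to C\to X$. The identifiability guarantees obtained in this framework take the modulator $\Lambda$ to be a function of the attribute $A$. When the modulator is random, each observed law is an unlabelled mixture seen through an unknown decoder. We prove that the mixtures can still be resolved. Suppose that modulators induce polynomial log-densities on $\mathbb R^k$, and that each attribute selects among finitely many of them. If the observed attribute potentials have rank $k$, then every latent transition is piecewise algebraic and matches the hidden components one to one. This requires no genericity, no bound on the number of components, and no relation between attributes. The rank condition is necessary whenever the hidden components themselves have rank $k$. For almost every collection of Gaussian components, the model is identifiable up to affine maps, among all injective decoders, if and only if $k+1$ observed laws are linearly independent. We also extend iVAE identifiability and affine-hull extrapolation to hidden mixtures. The main proof combines the Ax–Schanuel theorem with a positivity argument for differential forms.

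## 1 Introduction

Variation across environments is the main source of identifiability in representation learning. Most guarantees assume that an environment label fixes the mechanism behind every sample carrying that label. Experiments rarely meet this assumption. A gene knockout fails in some cells, reaches the wrong target in others, and acts differently across cell types. The label records what was attempted, while the mechanism that acted is hidden.

Concept modulation models (CMMs; Yi et al., 2026) make this distinction explicit. An attribute $A$ selects a modulator $\Lambda$ through a Markov kernel, and the modulator fixes the law of a latent concept $C$. Yi et al. show that two models with the same observed laws differ by a transformation of concept space, called a transition, which preserves their log-density ratios. A separate rigidity argument must then constrain the transition. In every model they treat, the indexing kernel $A\to\Lambda$ is deterministic.

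Random indexing defeats those rigidity arguments. They use the fact that a log-density ratio is linear, quadratic, separable or sparse, and a ratio of mixtures is none of these. Classical mixture identifiability does not help, because a nonlinear decoder can turn any positive density into a single Gaussian. Existing results for latent Gaussian mixtures therefore restrict the decoder to be piecewise affine (Kivva et al., 2022; Wu, 2026). Appendix A gives a fuller comparison.

This paper asks when observing $(A,X)$ is as informative as observing $(A,\Lambda,X)$. The answer is a rank condition that $k+1$ attributes can meet, however many modulators are hidden behind them.

The contributions are as follows.

- **Modulator lifting.** For finite mixtures with polynomial log-densities, full rank of the observed potentials forces the transition to match the hidden components (Theorem 1). Theorem 2 gives the converse.
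- **Affine identifiability with sharp counts.** For almost all Gaussian components, $k+1$ linearly independent laws are necessary and sufficient (Theorem 3). Theorem 4 treats exponential families whose base density and sufficient statistics are unknown and nonparametric.
- **Extrapolation with hidden types.** Affine-hull extrapolation extends to latent mixtures of experts, at the cost of one additional attribute (Theorem 5).

## 2 Setting: Concept modulation models with hidden modulators

### 2.1 Preliminaries and notation

The concept space is $\mathbb R^k$ with Lebesgue measure. A CMM is a triple $\mathsf M=(\mathbf Q,\mathbf B,\mathbf K)$ of Markov kernels for the steps $A\to\Lambda$, $\Lambda\to C$ and $C\to X$. We write $p_a$ for the density of $C$ given $A=a$. Primes refer to a second model.

The observed attribute set $\mathcal A_o$ is finite and contains an anchor $a_0$, with density $p_0$. The *attribute potentials* are $\Delta_a=\log(p_a/p_0)$. Two models are *feature equivalent* if their laws of $X$ agree at every $a\in\mathcal A_o$.

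The class of mixing kernels is always assumed *Blackwell reducible*. This means that each $\mathbf K$ is an injective bimeasurable decoder followed by one fixed channel that is injective on the resulting laws. Noiseless observation and known Gaussian noise are examples. We use two facts from Yi et al. (2026, Theorems 1–3), valid when all $p_a$ are positive.

**(F1)** Feature-equivalent models are related by a *transition* $\tau$. This is a measurable map that is invertible modulo null sets and preserves null sets in both directions. It satisfies $\mathbf K'\mu=\mathbf K\tau_*\mu$ for absolutely continuous $\mu$. For $a\in\mathcal A_o$, it satisfies $\tau_*p'_a=p_a$ and $\Delta'_a=\Delta_a\circ\tau$ a.e.

**(F2)** The two models also agree at an unseen attribute $a$ if and only if $\Delta'_a=\Delta_a\circ\tau$ a.e.

Diffeomorphisms are $C^\infty$. The transition is a diffeomorphism whenever both decoders are diffeomorphisms onto the same manifold.

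### 2.2 Finitely indexed models

**Definition 1.** A CMM is *polynomial* if each modulator is a real polynomial $\lambda$ with $\lambda(c)\to-\infty$ as $|c|\to\infty$, and $\mathbf B(dc\mid\lambda)=e^{\lambda(c)}dc$. It is *finitely indexed* if every $\mathbf Q(\cdot\mid a)$ has finite support.

Let $\lambda_1,\dots,\lambda_N$ be the distinct modulators that occur at observed attributes. Then

$$
p_a(c)=\sum_{j=1}^N w_{aj}\,e^{\lambda_j(c)},\qquad a\in\mathcal A_o, \tag{1}
$$

where $w$ is a stochastic matrix with no zero column. The number $N$, the degrees, the coefficients and the weights are all unknown. By normalization, no two $\lambda_j$ differ by a constant.

**Definition 2.** The *rank* of a family of analytic functions on $\mathbb R^k$ is the largest dimension spanned by their gradients at a point. We write $\operatorname{rk}(\mathcal A')$ for the rank of $(\Delta_a)_{a\in\mathcal A'}$. The *hidden rank* is the rank of $(\lambda_j-\lambda_1)_{j\le N}$.

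The hidden rank is the rank that labelled data would have. It is at least $\operatorname{rk}(\mathcal A_o)$.

**Example 1 (Running example).** Let $C=\Theta+\varepsilon$ and $X=g(C)$. Here $\varepsilon\sim\mathcal N(0,I)$ is independent noise, and $\Theta$ has an unknown finitely supported law given $A$. This is the running example of Yi et al. with a Gaussian base density and a random modulator.

## 3 Lifting feature equivalence to the modulator

### 3.1 A rank criterion

A measurable transition need not be given by a single formula, so we describe it in pieces. A *branch* is an analytic local diffeomorphism $\sigma:U\to\mathbb R^k$, defined on a connected open set, such that

$$
p_a(\sigma(z))\,|\det D\sigma(z)|=p'_a(z)\qquad(z\in U,\ a\in\mathcal A_o). \tag{2}
$$

A family of branches *covers* $\tau$ if, for almost every $z$, one of them satisfies $\sigma(z)=\tau(z)$.

**Theorem 1 (Modulator lifting).** *Let $\mathsf M,\mathsf M'$ be feature-equivalent, finitely indexed polynomial CMMs with transition $\tau$. Suppose that $\operatorname{rk}(\mathcal A_o)=k$ for $\mathsf M$. Then $N'=N$, and the following hold.*

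*(i) Countably many branches cover $\tau$. Every branch $\sigma$ is algebraic, $\kappa=|\det D\sigma|$ is constant, and there is a permutation $\pi$ such that*

$$
\kappa\,w_{aj}\,e^{\lambda_j(\sigma(z))}=w'_{a\pi(j)}\,e^{\lambda'_{\pi(j)}(z)}\qquad(z\in U,\ a\in\mathcal A_o,\ j\le N). \tag{3}
$$

*(ii) Suppose also that $\tau$ is a diffeomorphism, or that no two columns of $w$ are proportional. Then a single permutation $\pi$ satisfies*

$$
w'_{a\pi(j)}=w_{aj},\qquad \tau_*\mathbf B(\cdot\mid\lambda'_{\pi(j)})=\mathbf B(\cdot\mid\lambda_j).
$$

*Thus the joint law of the modulator label and $X$, given $A\in\mathcal A_o$, is identified up to relabelling.*

Dividing (3) by (2) shows that part (i) already identifies the posterior of the modulator, up to relabelling at each point. Part (ii) allows identifiability theorems for labelled environments to be applied to the hidden components.

*Proof sketch.* Appendix C.1 gives the full proof. Each model generates a field of functions from its coordinates and its component densities. The Ax–Schanuel theorem bounds how much these two fields can share. They do share the density ratios and one further invariant, the Jacobian of the ratios divided by a density. If a branch were not algebraic, the bound would force an algebraic relation among these invariants. That relation makes a certain rational differential form closed. We then extract one coefficient of the form and evaluate it at a constrained maximum of some $\lambda_j$. The result is that a sum of positive mixture weights vanishes, which is impossible. Once the branch is algebraic, (3) follows from linear independence of exponentials. ∎

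**Theorem 2 (Necessity of the rank condition).** *Let $\mathsf M$ be a finitely indexed polynomial CMM, and allow all injective bimeasurable decoders.*

*(a) If $\operatorname{rk}(\mathcal A_o)<k$, some feature-equivalent model has a non-affine transition.*

*(b) If $\operatorname{rk}(\mathcal A_o)$ is smaller than the hidden rank, conclusion (i) of Theorem 1 fails for some feature-equivalent model.*

*(c) If $\operatorname{rk}(\mathcal A_o\cup\{a\})>\operatorname{rk}(\mathcal A_o)$, some feature-equivalent model disagrees with $\mathsf M$ at $a$.*

*In each case the transition can be chosen to be a diffeomorphism if $\operatorname{rk}(\mathcal A_o)\le k-2$.*

The proof is in Appendix C.2. For models of hidden rank $k$, the condition $\operatorname{rk}(\mathcal A_o)=k$ is therefore necessary and sufficient for lifting.

**Example 2 (Running example, isometric recovery).** In Example 1, suppose that $\operatorname{rk}(\mathcal A_o)=k$. The differences $\lambda_j-\lambda_1$ are affine in both models, and their gradients span $\mathbb R^k$. By (3), every branch is affine. Comparing quadratic parts shows that it is an isometry. Identity (3) then extends to all of $\mathbb R^k$, and integrating it matches the weights. Hence the laws of $\Theta$ at the observed attributes are identified up to one common isometry.

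### 3.2 Affine identifiability

For general Gaussian components, the rank condition becomes a statement about the observed laws alone.

**Theorem 3 (Gaussian mixtures).** *Let $N\ge k+1$. For almost every choice of means and covariances $(\mu_j,\Sigma_j)_{j\le N}$, and for every weight matrix $w$, the following are equivalent.*

*(a) Among the observed laws of $X$, some $k+1$ are linearly independent.*

*(b) Every feature-equivalent, finitely indexed Gaussian CMM, with any injective bimeasurable decoder, has a transition that is affine a.e.*

*When they hold, the transition matches components and weights as in Theorem 1(ii).*

Only the true components are assumed generic. The competing model may have any number of components with any parameters.

*Proof sketch.* The Cauchy–Binet formula turns (a) into full rank. By Theorem 1, each $\lambda_j\circ\sigma$ is quadratic. Generic quadratics generate the field $\mathbb R(c)$ and define a finite map, so $\sigma$ is polynomial. A degree count makes it affine. See Appendix C.3. ∎

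With more attributes, the polynomial assumption can be dropped. Consider

$$
p_a(c)=q(c)\sum_{j=1}^N w_{aj}\,\frac{\exp\langle\theta_j,T(c)\rangle}{Z(\theta_j)}, \tag{4}
$$

where the base density $q>0$ and the statistic $T:\mathbb R^k\to\mathbb R^d$ are also unknown.

**Theorem 4 (Unknown exponential families).** *Let $\mathsf M,\mathsf M'$ have the form (4) with the same $d$, and let them be feature equivalent through a diffeomorphism $\tau$. Assume that:*

- *$T$ is analytic of rank $\rho$, the functions $1,T_1,\dots,T_d$ are linearly independent, and $T'$ is $C^\infty$;*
- *the coordinates of $\theta_1,\dots,\theta_N$ are algebraically independent over $\mathbb Q$, as holds for almost every choice;*
- *$\operatorname{rank}w\ge 2d-\rho+2$.*

*Then $T\circ\tau=LT'+b$ for an invertible matrix $L$ and a vector $b$.*

The proof is in Appendix C.4. This is the conclusion of Khemakhem et al. (2020, Theorem 1), now for hidden mixtures, with a number of attributes that does not depend on $N$. For $T=\mathrm{id}$ the count is $k+2$, and this is sharp (Appendix D.4).

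**Remark (Limits of Theorem 1).** Three natural strengthenings are false. Finite support cannot be relaxed to compact support, even with arbitrarily many attributes (Appendix D.1). Full rank cannot be relaxed to equality of the observed and hidden ranks (Appendix D.2). "Algebraic" cannot be improved to "affine" for all parameters, even for Gaussians (Appendix D.3).

## 4 Extrapolation via hidden types

Yi et al. (2026, Theorem 4) prove extrapolation when the centered potentials are affine in a known representation $\varphi(a)$. Here we assume this only within each of finitely many hidden types. The result is a latent mixture of experts (Jacobs et al., 1991):

$$
p_a(c)=\sum_t w_t(a)\,e^{\lambda_t(c,a)},\qquad
\begin{aligned}
\lambda_t(c,a)&=u_t(c)+\langle\varphi(a),v_t(c)\rangle-\log Z_t(a),\\
w_t(a)&\propto\exp\big(b_t+\langle\varphi(a),\zeta_t\rangle\big).
\end{aligned} \tag{5}
$$

Each $\lambda_t(\cdot,a)$ is a modulator as in Definition 1, and different types have different modulators at the anchor. The number of types may differ between models. The observed potentials of (5) are in general not affine in $\varphi$.

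Theorem 1 recovers the components at each attribute. To extrapolate, one must also know which components belong to the same type. One extra attribute supplies this information. Let

$$
\varphi(a_*)=\sum_{i=0}^m\alpha_i\varphi(a_i),\qquad \sum_i\alpha_i=1.
$$

We say that $a_*$ *links* $a_0,\dots,a_m$ if

$$
\sum_i\alpha_i\lambda_{t_i}(\cdot,a_i)-\lambda_t(\cdot,a_*)\ \text{ is constant only when }\ t_0=\dots=t_m=t. \tag{6}
$$

If the types are distinct at each $a_i$, then (6) holds for almost every $\alpha$. Indeed, each forbidden choice of types imposes a linear condition on $\alpha$, and the $i$th unit vector violates it whenever $t_i\ne t$.

**Theorem 5 (Affine-hull extrapolation with hidden types).** *Let $\mathsf M,\mathsf M'$ have the form (5), and let them be feature equivalent on $\mathcal A_o=\{a_0,\dots,a_m,a_*\}$ through a diffeomorphism. Suppose that, in $\mathsf M$, $\operatorname{rk}(\mathcal A_o)=k$ and $a_*$ links $a_0,\dots,a_m$. Then the models agree at every $a$ for which $\varphi(a)$ lies in the affine hull of $\varphi(\mathcal A_o)$.*

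*Proof sketch.* Theorem 1(ii) matches components at each attribute, and (6) makes these matchings consistent. Each type and each weight ratio then extrapolates affinely. See Appendix C.5. ∎

The linking attribute cannot be omitted in general. Suppose there are at least two types, $m\ge1$, the $\varphi(a_i)$ are affinely independent, and all attributes map into their convex hull. Exchange two types, together with their weights, at $a_1$ only, and interpolate. The new model has the form (5) and agrees with the old one at $a_0,\dots,a_m$. By (6), it has a new component at every linking attribute, so the models disagree there.

## 5 Applications

**Conditional mixture priors.** Consider a generative model whose prior at each attribute is a freely parametrized Gaussian mixture. Such priors can approximate any finite family of densities in total variation. By Theorem 3, $k+1$ attributes identify almost every such model up to an affine map, with no restriction on the decoder beyond injectivity. By Theorem 2, $k$ attributes never do.

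**Causal representation learning.** Buchholz et al. (2023, Theorem 1) study a linear Gaussian causal model observed through a differentiable embedding. They show that the observational law, together with nontrivial perfect single-node interventions covering all nodes, determines the latent variables up to permutation and scaling, and the graph up to relabelling.

Keep a pure control, but let every other attribute be an unknown finite mixture of the observational law and such interventions. This allows failed and off-target interventions. Suppose that attribute $i$ hits node $i$ with positive probability, for each $i\le k$. Under perfect compliance the Jacobian of $(\Delta_i)_{i\le k}$ is triangular with nonzero diagonal, so by analyticity the rank is $k$ for almost all weights. For diffeomorphic transitions, Theorem 1(ii) then reduces the problem to the labelled one. The latent variables, the graph, and all failure and off-target rates are identified.

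**Perturbation modeling.** Let $a\in\{0,1\}^m$ with $m\ge\max(k,2)$. Cells of hidden type $t$ have latent law $\mathcal N(\mu_t+W_ta,\Sigma_t)$, and the type proportions follow a softmax in $a$. Thus perturbations act differently on each type and also change the composition of the population. With one type, this is the model of von Kügelgen et al. (2025).

Observe the control, the $m$ single perturbations, and the combination of all of them. Here $\alpha=(1-m,1,\dots,1)$ has no zero entry, so (6) holds for almost all means and effects. The rank is $k$ when all types coincide and $W_t$ has rank $k$, hence for almost all parameters. For diffeomorphic transitions, Theorem 5 shows that these $m+2$ conditions determine all $2^m$, whatever the number of types.

## 6 Discussion

For polynomial concept kernels, hiding a finite modulator costs no identifiability as long as the observed potentials have full rank. For generic Gaussian components, the number of attributes needed is set by the concept dimension alone.

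These are population results. They provide neither an estimator nor a rate, and Appendix D.1 suggests that stability deteriorates as the number of components grows. Two questions remain open: what can be recovered below full rank, and whether an exact criterion like Theorem 1 holds beyond polynomial log-densities.

## Appendix A. Related works

**Transitions and rigidity.** The reduction of identifiability to latent transitions is due to Xi and Bloem-Reddy (2023) and Squires and Ravikumar (2026). Its conditional form is due to Yi et al. (2026). The rigidity theorems of Khemakhem et al. (2020), Buchholz et al. (2023) and von Kügelgen et al. (2025) allow general decoders, with one component per attribute. The constructions in Theorem 2 and Appendix D.1 adapt the measure-preserving maps of Hyvärinen and Pajunen (1999). Buchholz et al. give a related lower bound for labelled interventions.

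**Mixtures.** Yakowitz and Spragins (1968) treat mixtures in known coordinates, as do Kumar et al. (2024) for mixtures of interventions. Decontamination methods (Katz-Samuels et al., 2019) do not depend on coordinates, but they need at least as many observed laws as components. Kivva et al. (2022) identify latent Gaussian mixtures from a single law when the decoder is piecewise affine, and Wu (2026) also works with that decoder class. There the transition is locally affine by assumption, and linear independence of the components can be applied directly. The main work in Theorem 1 is to derive local algebraicity with no regularity assumption on the decoder.

**Functional transcendence.** The transcendence-degree count in Step 1 of Appendix C.1 is a standard use of Ax's theorem in the model theory of exponentiation (Zilber, 2002; Kirby, 2009). Améndola and Rodriguez (2026) apply Ax's theorem to a different question about Gaussian mixtures, the finiteness of their set of modes. To our knowledge, the use of the Jacobian invariant and the positivity argument in Steps 2–4 are new.

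## Appendix B. Preliminaries

All transcendence degrees are over $\mathbb R$.

**Theorem (Ax, 1971, Theorem 3).** *Let $\mathbb F$ be a field with derivations $\partial_1,\dots,\partial_k$ whose common field of constants is $\mathbb R$. Let $\gamma_1,\dots,\gamma_n\in\mathbb F$ be $\mathbb Q$-linearly independent modulo $\mathbb R$. Let $y_1,\dots,y_n\in\mathbb F$ be nonzero, with $\partial_ly_i=y_i\,\partial_l\gamma_i$ for all $i,l$. Then*

$$
\operatorname{trdeg}\mathbb R(\gamma,y)\ge n+\operatorname{rank}(\partial_l\gamma_i).
$$

We apply it to the fraction field of the analytic functions on a connected open set $U$, and to the fraction field of the formal power series at a point.

We also use three standard facts. A nonzero analytic function has a null zero set. If $f$ is algebraic over $\mathbb R(f_1,\dots,f_p)$, then $df$ lies in the span of the $df_i$. Partial derivatives of a function algebraic over $\mathbb R(z)$ are algebraic over $\mathbb R(z)$.

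**Lemma 1.** *Let $z=(z_1,\dots,z_k)$ be any analytic functions on $U$ with nonzero Jacobian.*

*(a) If analytic functions $\gamma_1,\dots,\gamma_n$ are $\mathbb Q$-independent modulo constants, then $\operatorname{trdeg}\mathbb R(z,\gamma,e^\gamma)\ge n+k$.*

*(b) Let $f_1,\dots,f_N$ be analytic and algebraic over $\mathbb R(z)$, with no two differing by a constant. Then the $e^{f_j}$ are linearly independent over the functions algebraic over $\mathbb R(z)$.*

*Proof.* (a) Choose real numbers $t_l$ so that the $\gamma_i$ and the $t_lz_l$ are jointly $\mathbb Q$-independent modulo constants. Each successive choice excludes only countably many values. Ax's theorem gives transcendence degree at least $n+2k$ for these functions and their exponentials. Discarding the $k$ functions $e^{t_lz_l}$ proves the claim.

(b) Modulo constants, write the $f_j$ as distinct integer combinations of independent functions $\gamma_i$ in their rational span. By (a), the $e^{\gamma_i}$ are algebraically independent over $\mathbb R(z)$, hence over any algebraic extension of it. The $e^{f_j}$ are constant multiples of distinct Laurent monomials in them. ∎

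## Appendix C. Proofs

Write $\bar p=\sum_{a\in\mathcal A_o}p_a$, $\ \bar w_j=\sum_{a\in\mathcal A_o}w_{aj}>0$, and $r_a=p_a/p_0$.

### C.1 Proof of Theorem 1

**Branches cover the transition.** Let $R:\mathbb R^k\to\mathbb R^k$ consist of $k$ of the ratios $r_a$, chosen so that its Jacobian is not identically zero. Let $R'$ be the corresponding map for $\mathsf M'$. By (F1), $R'=R\circ\tau$ a.e.

The critical set of $R$ is null, so preimages of null sets under $R$ are null. It follows that $R'$ cannot have a null image. By Sard's theorem its Jacobian is not identically zero, so its critical set is also null.

Cover the regular points of $R$ by countably many balls $B$ on which $R$ is a diffeomorphism onto its image. Do the same for $R'$ with balls $B'$. On each component $U$ of $B'\cap R'^{-1}(R(B))$, define

$$
\sigma=(R|_B)^{-1}\circ R'.
$$

These countably many maps are analytic diffeomorphisms onto their images, and almost every $z$ satisfies $\tau(z)=\sigma(z)$ for one of them. Discard those for which $S_\sigma=\{z\in U:\tau(z)=\sigma(z)\}$ is null.

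For a Borel set $S\subseteq S_\sigma$, we have $\tau^{-1}(\sigma(S))=S$ modulo null sets. Hence

$$
\int_Sp'_a=\int_{\sigma(S)}p_a=\int_S(p_a\circ\sigma)\,|\det D\sigma|.
$$

So (2) holds a.e. on $S_\sigma$, and by analyticity on all of $U$.

Now fix any branch. Regard both $z$ and $c=\sigma(z)$ as elements of the fraction field $\mathbb F$ of analytic functions on $U$.

**Step 1: a bound on the shared functions.** Let $\Gamma,\Gamma'\subseteq\mathbb F/\mathbb R$ be the $\mathbb Q$-spans of the $\lambda_j(c)$ and of the $\lambda'_j(z)$. Let $\Gamma_0=\Gamma\cap\Gamma'$. Denote the three dimensions by $n,n',n_0$.

Choose a basis $\gamma_1,\dots,\gamma_{n_0}$ of $\Gamma_0$. Extend it to a basis $(\gamma_i)_{i\le n}$ of $\Gamma$ and to a basis $(\gamma'_i)_{i\le n'}$ of $\Gamma'$. Fix representatives, with $\gamma'_i=\gamma_i$ for $i\le n_0$. Each $\gamma_i$ is a polynomial in $c$, and each $\gamma'_i$ is a polynomial in $z$. After dividing all of them by a common integer, every $\lambda_j$ and $\lambda'_j$ is an integer combination of the relevant basis, plus a constant.

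Put $y_i=e^{\gamma_i}$ and $y'_i=e^{\gamma'_i}$, and define

$$
\mathbb E=\mathbb R(c,y),\qquad \mathbb E'=\mathbb R(z,y').
$$

Each $p_a(c)$ is a nonzero Laurent polynomial in $y$ with nonnegative constant coefficients. The field $\mathbb E$ is closed under $\partial/\partial c$, and $\mathbb E'$ is closed under $\partial/\partial z$.

By Lemma 1(a), the $k+n$ elements $(c,y)$ are algebraically independent, and so are the $k+n'$ elements $(z,y')$. The same lemma, applied to a basis of $\Gamma+\Gamma'$, gives the first inequality in

$$
k+n+n'-n_0\ \le\ \operatorname{trdeg}\mathbb E\mathbb E'\ \le\ (k+n)+(k+n')-\operatorname{trdeg}(\mathbb E\cap\mathbb E').
$$

Therefore

$$
\operatorname{trdeg}(\mathbb E\cap\mathbb E')\le k+n_0. \tag{7}
$$

**Step 2: an algebraic relation for the Jacobian.** Let $\ell$ be the rank of $\gamma_1,\dots,\gamma_{n_0}$ as polynomials in $c$. Choose $\xi=(\xi_1,\dots,\xi_\ell)$ among them with independent differentials, and write $d\xi=d\xi_1\wedge\dots\wedge d\xi_\ell$. Then

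$$
d\xi\wedge d\gamma_i=0\quad\text{on }\mathbb R^k,\qquad i\le n_0. \tag{8}
$$

If $\ell=k$, then $c$ is algebraic over $\mathbb R(\xi)\subseteq\mathbb R(z)$, so $\sigma$ is algebraic. We assume that $s=k-\ell\ge1$ and derive a contradiction in Step 4.

Since $\operatorname{rk}(\mathcal A_o)=k$, we can choose $s$ of the density ratios, written $r=(r_1,\dots,r_s)$, such that

$$
J=\det\frac{\partial(\xi,r)}{\partial c}\ne0.
$$

By (2), $r_a=p'_a/p'_0$, so each $r_a$ lies in $\mathbb E\cap\mathbb E'$. The chain rule and (2) also give

$$
h:=\frac{J}{\bar p(c)}=\pm\frac1{\bar p'(z)}\det\frac{\partial(\xi,r)}{\partial z}\ \in\ \mathbb E\cap\mathbb E'.
$$

Write $y^0=(y_1,\dots,y_{n_0})$. The elements $(\xi,y^0)$ lie in $\mathbb E\cap\mathbb E'$ and are algebraically independent. Their differentials lie in the span of the $d\xi_i$. Since $J\ne0$, each $r_i$ is transcendental over $\mathbb R(\xi,y^0,r_1,\dots,r_{i-1})$.

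Thus $(\xi,y^0,r)$ consists of $k+n_0$ algebraically independent elements of $\mathbb E\cap\mathbb E'$. By (7), $h$ is algebraic over them. There are therefore real polynomials $G_0,\dots,G_\delta$ with

$$
\sum_{i=0}^{\delta}G_i(\xi,y^0,r)\,h^i=0,\qquad G_\delta(\xi,y^0,r)\ne0. \tag{9}
$$

**Step 3: a closed form.** Because $(c,y)$ are algebraically independent, (9) is an identity of rational functions. We may now treat $c\in\mathbb R^k$ and $y\in(0,\infty)^n$ as independent variables. No denominator vanishes on this domain. The functions $r$ and $\bar p$ depend on $y$ only.

Write $y=(y^0,v)$ with $v=(v_1,\dots,v_{n_1})$ and $n_1=n-n_0$. Put $\eta_i=\gamma_{n_0+i}$. In $\mathbb F$, the chain rule reads $dr_a=\sum_i y_i(\partial r_a/\partial y_i)\,d\gamma_i$. Together with (8), it gives

$$
J(c,y)=\sum_{I\subseteq[n_1],\ |I|=s}R_I(y)\,m_I(c), \tag{10}
$$

where

$$
R_I=\det\Big(v_i\frac{\partial r_a}{\partial v_i}\Big)_{a\le s,\ i\in I},\qquad m_I(c)\,dc=d\xi\wedge\bigwedge_{i\in I}d\eta_i.
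$$

In particular $n_1\ge1$, since $J\ne0$.

Choose a point $(c^*,y^*)$ at which both $J$ and $G_\delta(\xi,y^0,r)$ are nonzero. Freeze $y^0$ at its value there. Let $V$ be the connected component of $\{c:\xi(c)=\xi(c^*)\}$ that contains $c^*$. If $\ell=0$, then $V=\mathbb R^k$. The set $V$ is closed.

For $v$ in a dense subset of $(0,\infty)^{n_1}$, the leading coefficient in (9) is nonzero on $V$. For such $v$, the continuous function $c\mapsto h(c,y^0,v)$ maps $V$ into the roots of one nonzero polynomial, so it is constant. By continuity this holds for every $v$. Hence, on $V$, the function $h$ equals a nonzero rational function $h(v)$.

By (9), $h(v)$ is algebraic over $\mathbb R(r_1(v),\dots,r_s(v))$. So $dh\wedge dr_1\wedge\dots\wedge dr_s=0$ in the variables $v$. The rational $s$-form

$$
\omega=\frac{dr_1\wedge\dots\wedge dr_s}{h}=\sum_I\omega_I(v)\bigwedge_{i\in I}\frac{dv_i}{v_i},\qquad \omega_I=\frac{R_I}{h},
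$$

is therefore closed. Dividing (10) by $h$ gives

$$
\sum_I\omega_I(v)\,m_I(c)=\bar p(v)\qquad\text{for every }c\in V. \tag{11}
$$

**Step 4: positivity.** Embed $\mathbb R(v)$ in the field of iterated Laurent series $\mathbb R((v_1))\cdots((v_{n_1}))$. There the derivation $v_i\partial/\partial v_i$ multiplies the coefficient of $v^\nu$ by $\nu_i$. For $\nu\in\mathbb Z^{n_1}$, let $\omega^\nu\in\bigwedge^s\mathbb R^{n_1}$ collect the coefficients of $v^\nu$ in the $\omega_I$. Closedness of $\omega$ says that

$$
\nu\wedge\omega^\nu=0\qquad\text{for every }\nu.
$$

Since $n_1\ge1$, some $\lambda_j$ lies outside $\Gamma_0$. Write

$$
\lambda_j=\text{const}+\sum_{i\le n_0}\nu^0_i\gamma_i+\langle\nu,\eta\rangle,\qquad\nu\ne0.
$$

Let $\bar p^\nu$ be the coefficient of $v^\nu$ in $\bar p(v)$. Component $j$ contributes a positive amount to it, and no component contributes a negative amount. So $\bar p^\nu>0$.

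Because $\nu\ne0$ and $\nu\wedge\omega^\nu=0$, we have $\omega^\nu=\nu\wedge\beta$ for some $\beta\in\bigwedge^{s-1}\mathbb R^{n_1}$. Let $\beta(d\eta)$ be the polynomial form obtained by substituting $d\eta_i$ for the $i$th basis vector. Take the coefficient of $v^\nu$ in (11) and use (8). At every point of $V$,

$$
\bar p^\nu\,dc=d\xi\wedge d\langle\nu,\eta\rangle\wedge\beta(d\eta)=d\xi\wedge d\lambda_j\wedge\beta(d\eta). \tag{12}
$$

Since $\lambda_j\to-\infty$, it attains a maximum on the closed set $V$. At that point $d\xi\wedge d\lambda_j=0$. Otherwise the implicit function theorem would give a curve in $V$ along which $\lambda_j$ increases. Then (12) gives $\bar p^\nu=0$, a contradiction. Hence $\sigma$ is algebraic.

**Step 5: matching the components.** The functions $\lambda_j(c)$ and $\kappa(z)=|\det D\sigma(z)|$ are now algebraic over $\mathbb R(z)$. Equation (2) reads

$$
\sum_j\kappa(z)\,w_{aj}\,e^{\lambda_j(c)}=\sum_iw'_{ai}\,e^{\lambda'_i(z)}.
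$$

Group the exponents into classes modulo constants. Each class contains at most one exponent from each side. Apply Lemma 1(b) first to the sum of these equations over $a$, in which all coefficients are nonzero. It shows that each class contains exactly one exponent from each side. This gives $N'=N$ and the permutation $\pi$.

Applying the lemma to each $a$ separately gives (3). Since $\lambda_j(c)-\lambda'_{\pi(j)}(z)$ is constant, so is $\kappa$. This proves (i).

**Part (ii), non-proportional columns.** On each branch, (3) gives constants $\beta_j>0$ with

$$
\kappa\,e^{\lambda_j\circ\sigma}=\beta_j\,e^{\lambda'_{\pi(j)}},\qquad w'_{\cdot\,\pi(j)}=\beta_j\,w_{\cdot\,j}.
$$

No two columns of $w$ are proportional, so the second identity determines $\pi$ and $\beta$. They are thus the same on all branches, and

$$
\frac{e^{\lambda_j}}{\bar p}\circ\tau=\beta_j\,\frac{e^{\lambda'_{\pi(j)}}}{\bar p'}\quad\text{a.e.}
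$$

Since $\tau_*\bar p'=\bar p$, we obtain $\beta_j\,\tau_*e^{\lambda'_{\pi(j)}}=e^{\lambda_j}$. Comparing total masses gives $\beta_j=1$.

**Part (ii), diffeomorphisms.** On the dense open set where $\tau(z)$ is a regular point of $R$, the map $\tau$ is locally $R^{-1}\circ R'$. Its restrictions to small balls in this set are therefore branches. By (3), the smooth function

$$
f_j=\log\bar w_j+\lambda_j\circ\tau+\log|\det D\tau|
$$

agrees on each such ball with one of the distinct polynomials $\log\bar w'_i+\lambda'_i$.

Let $O_i$ be the set of points at which $f_j$ has the same Taylor series as the $i$th polynomial. These finitely many sets are closed and disjoint. Their union is dense, so it equals $\mathbb R^k$. By connectedness, one of them is $\mathbb R^k$. Hence $f_j=\log\bar w'_{\pi(j)}+\lambda'_{\pi(j)}$ everywhere, where $\pi$ is the permutation of any one ball.

Integrating $e^{f_j}$ gives $\bar w_j=\bar w'_{\pi(j)}$. Therefore $\tau_*e^{\lambda'_{\pi(j)}}=e^{\lambda_j}$, and (3) gives $w_{aj}=w'_{a\pi(j)}$. ∎

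### C.2 Proof of Theorem 2

Let $\rho=\operatorname{rk}(\mathcal A_o)$. Let $f$ be an analytic function whose addition to the observed potentials raises their rank. We construct a Borel bijection $\tau$ that preserves every observed $p_a$, is the identity outside a bounded set, and satisfies $f\circ\tau\ne f$ on a set of positive measure.

Near a generic point, choose coordinates $(u,f,v)$, where $u$ consists of $\rho$ potentials and $v\in\mathbb R^{k-\rho-1}$ vanishes at the point. On a small box, every observed potential is a function of $u$. Let $\tilde p_0$ be the anchor density in these coordinates, and let $f_0$ be the value of $f$ at the point. Replace the coordinate $f$ by

$$
t=\int_{f_0}^f\tilde p_0(u,f',v)\,df'.
$$

In the coordinates $(u,t,v)$, the density at attribute $a$ is $e^{\Delta_a(u)}$, and $f$ is strictly increasing in $t$. Let $\tau$ send $t$ to $-t$ on a small symmetric box, and let it be the identity elsewhere.

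If $\rho\le k-2$, there is a smooth alternative. Rotate the $(t,v_1)$-plane through an angle that is a smooth, compactly supported function of $t^2+v_1^2$ and the remaining coordinates. Take the rotation to be a half turn near the center. This map is a diffeomorphism with the same properties.

Let $\mathsf M'=(\mathbf Q,\mathbf B,\mathbf K\tau_*)$. It is feature equivalent to $\mathsf M$. Its transition is $\tau$, uniquely a.e., because $\mathbf K$ is injective on absolutely continuous laws.

For (a), take $f$ to be a suitable coordinate function. For (c), take $f=\Delta_a$ and apply (F2).

For (b), put $\varrho_j=\bar w_je^{\lambda_j}/\bar p$. These are distinct analytic functions, and their rank is the hidden rank. By the Vandermonde determinant, the power sums $\sum_j\varrho_j^i$, $1\le i\le N$, have the same rank. One of them raises the observed rank, and we take it as $f$. Conclusion (i) of Theorem 1 would imply $f\circ\tau=f$ a.e., so it fails. ∎

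### C.3 Proof of Theorem 3

Write $\lambda_j(c)=-\tfrac12c^\top\Sigma_j^{-1}c+\langle b_j,c\rangle+\text{const}$. The following conditions hold for almost all parameters.

1. Any $k+1$ of the $b_j$ are affinely independent, and distinct $(k+1)$-subsets have distinct sums.
2. The quadratic parts of $\lambda_1,\dots,\lambda_k$ have no common zero in $\mathbb C^k\setminus\{0\}$.
3. The numbers $\det\Sigma_j$ are distinct.
4. $\mathbb R(\lambda_1,\dots,\lambda_{k+1})=\mathbb R(c)$.

Conditions 1–3 fail only on proper algebraic subsets of the natural parameters. For condition 2, the resultant is a nonzero polynomial, as the forms $c_1^2,\dots,c_k^2$ show.

Under condition 2, the ideal generated by the quadratic parts contains all monomials of large degree. Induction on degree shows that $\mathbb R[c]$ is a finite module over $\mathbb R[\lambda_1,\dots,\lambda_k]$. The corresponding field extension is finite. The element $\lambda_{k+1}$ generates it unless two distinct embeddings of the extension agree on $\lambda_{k+1}$. With the other parameters fixed, this confines $b_{k+1}$ to finitely many proper affine subspaces. The set where condition 4 holds is a countable union of semialgebraic sets, so Fubini's theorem shows that it has full measure.

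Distinct Gaussians are linearly independent by Lemma 1(b). The kernel $\mathbf K$ preserves linear independence, since it is affine and injective on absolutely continuous laws. So (a) is equivalent to $\operatorname{rank}w\ge k+1$.

Suppose that $\operatorname{rank}w\le k$. Then all the ratios $r_a$ are affine functions of at most $k-1$ of them. Thus $\operatorname{rk}(\mathcal A_o)<k$, and (b) fails by Theorem 2(a).

Now suppose that $w$ has $k+1$ independent rows, indexed by $S$. The Cauchy–Binet formula gives

$$
\det(p_a,\nabla p_a)_{a\in S}=\sum_{|I|=k+1}\det(w_{S,I})\,\det(1,\nabla\lambda_j)_{j\in I}\,\exp\Big(\sum_{j\in I}\lambda_j\Big).
$$

By condition 1 and Lemma 1(b), this function is not identically zero. Dividing row $a$ by $p_a$ shows that $\operatorname{rk}(\mathcal A_o)=k$.

Let $\sigma$ be a branch. By Theorem 1, every $\lambda_j\circ\sigma$ is a quadratic polynomial. By condition 4, the coordinates of $\sigma$ are rational functions. By condition 2, they are integral over $\mathbb R[z]$. Since $\mathbb R[z]$ is integrally closed, they are polynomials. The quadratic part of $\lambda_1$ is definite, so $\deg(\lambda_1\circ\sigma)=2\deg\sigma$. Hence $\sigma$ is affine.

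Identity (3) now extends to $\mathbb R^k$. Integrating it shows that $\sigma$ matches components and weights.

Finally, let $\sigma_1,\sigma_2$ be two branches. The affine map $\psi=\sigma_1\circ\sigma_2^{-1}$ permutes the true components. Comparing the products of the $\det\Sigma_j$ gives $|\det D\psi|=1$. By condition 3, $\psi$ fixes each component, so $\lambda_j\circ\psi=\lambda_j$ for all $j$. By condition 4, $\psi$ is the identity. All branches are thus restrictions of one affine map, which equals $\tau$ a.e. ∎

### C.4 Proof of Theorem 4

Put $S=T'\circ\tau^{-1}$. By (F1) and continuity, each ratio $r_a$ is a rational function of the exponentials $e^{\langle\theta'_i,S\rangle}$. Fix a point, and work in the fraction field of formal power series there, replacing each function by its Taylor series. Since $T$ is analytic, its series have Jacobian rank $\rho$ and are linearly independent modulo constants.

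Let $n=N-1$ and $m=\operatorname{rank}w-1$, so that $n\ge m\ge2d-\rho+1>d$. For $j\le n$, put

$$
\gamma_j=\langle\theta_j-\theta_N,T\rangle,\qquad y_j=e^{\gamma_j}.
$$

The $\gamma_j$ are $\mathbb Q$-independent modulo constants and have Jacobian rank $\rho$. Let $\Gamma$ be their $\mathbb Q$-span modulo constants. Let $\Gamma'$ be the corresponding span of the $\langle\theta'_i,S\rangle$, of dimension $n'$. Let $n_0=\dim_{\mathbb Q}(\Gamma\cap\Gamma')$, and let $d_0$ be the dimension of the real span of $\Gamma\cap\Gamma'$.

We first claim that

$$
d_0=\min(n_0,d). \tag{13}
$$

Indeed, $d_0$ is the rank of $\Theta H$, where $\Theta$ has columns $\theta_j-\theta_N$ and $H$ is a rational $n\times n_0$ matrix of full column rank. Some minor of size $\min(n_0,d)$ is a nonzero rational polynomial in the entries of $\Theta$. These entries are algebraically independent, so the minor does not vanish.

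Let $\mathbb E$ be the field generated by $T$, $S$, $y$ and the $e^{\langle\theta'_i,S\rangle}$. Choose a basis of $\Gamma+\Gamma'$ among the exponents, including all the $\gamma_j$. Ax's theorem gives

$$
\operatorname{trdeg}\mathbb E\ge n+n'-n_0+\rho.
$$

For an upper bound, we count three contributions.

- Modulo constants, the real spans of $T$ and $S$ intersect in dimension at least $d_0$. Together they contribute at most $2d-d_0$.
- The primed exponentials contribute at most $n'$, and the field they generate contains every $r_a$.
- Up to a common factor, the $p_a$ are linear forms $F_a$ in $(y_1,\dots,y_n,1)$. They span a space of dimension $m+1$. Add $n-m$ forms $H_i$ so as to span all linear forms. Then $\mathbb R(y)$ is generated by the $r_a$ and the $H_i/F_0$. So $y$ contributes at most $n-m$ more.

Comparing the two bounds gives

$$
m\le2d-\rho+n_0-d_0.
$$

Hence $n_0>d_0$, and (13) forces $d_0=d$. At every point, the Taylor series of $(1,T)$ and of $(1,S)$ therefore span the same space.

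Write $\tilde T=(1,T)$. We have shown that there is a unique matrix $E(c)$ with $\partial^\beta S(c)=E(c)\,\partial^\beta\tilde T(c)$ for all multi-indices $\beta$. The vectors $\partial^\beta\tilde T(c)$ span $\mathbb R^{d+1}$, so solving a finite subsystem shows that $E$ is smooth. Differentiate the identity for $\beta$ in the direction $l$, and subtract the identity for $\beta+e_l$. This gives $(\partial_lE)\,\partial^\beta\tilde T=0$ for all $\beta$, so $E$ is constant. Thus $S$ is an affine function of $T$. It is invertible because the two spans agree. ∎

### C.5 Proof of Theorem 5

Condition (6) implies that the types of $\mathsf M$ have distinct modulators at every observed attribute. Fix a type $t'$ of $\mathsf M'$. By Theorem 1(ii), for each observed $a$ there is a type $t_a$ of $\mathsf M$ with

$$
\lambda'_{t'}(z,a)=\lambda_{t_a}(\tau(z),a)+\log|\det D\tau(z)|. \tag{14}
$$

By (5), the function $\sum_i\alpha_i\lambda'_{t'}(\cdot,a_i)-\lambda'_{t'}(\cdot,a_*)$ is constant. Substitute (14). The Jacobian terms cancel because $\sum_i\alpha_i=1$, so (6) shows that $t_a$ does not depend on $a$. Call this type $t$.

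At the anchor, both models have distinct modulators for distinct types. Hence $t'\mapsto t$ is a bijection. By (14), the types of $\mathsf M'$ are then distinct at every observed attribute as well. Theorem 1(ii) gives $w'_{t'}(a)=w_t(a)$ on $\mathcal A_o$.

Let $\varphi(a)=\sum_i\beta_i\varphi(a_i)$ with $\sum_i\beta_i=1$. The same affine combination of the identities (14) yields (14) at $a$, up to an additive constant. The constant is zero, because both sides are logarithms of probability densities.

The logarithms of the weight ratios are affine in $\varphi$, so $w'_{t'}(a)=w_t(a)$ as well. Summing over types gives $\tau_*p'_a=p_a$. By (F1), the two laws of $X$ agree at $a$. ∎

## Appendix D. Deferred details

### D.1 Diffuse modulators are not rigid

Take Example 1 with $\mathbb R^2=\mathbb C$, and let $\phi$ be the standard Gaussian density. Let $\psi\ge0$ be a nonzero smooth radial function supported in the unit disc, and put $h=\phi*\psi$.

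For smooth compactly supported $\chi$, integration by parts gives

$$
c_l\,(\phi*\chi)(c)=\big(\phi*(\theta_l\chi-\partial_l\chi)\big)(c).
$$

So for every polynomial $P$, we have $Ph=\phi*\psi_P$ for some smooth $\psi_P$ supported in the unit disc.

Let $\nu_0$ be a smooth, radial, compactly supported probability density that is positive on the closed unit disc. Suppose that $P$ has mean zero on every circle centered at the origin. Then $\nu_0+\epsilon\psi_P$ is a probability density for small $\epsilon$. Hence $\phi*\nu_0+\epsilon Ph$ is the concept density of a compactly supported random modulator.

Now define

$$
\tau(z)=z\,\frac{1+i|z|^2}{1-i|z|^2},\qquad P_{n,\zeta}(c)=(1+|c|^4)^n\operatorname{Re}(\zeta c^n),\qquad n\ge1,\ \zeta\in\{1,i\}.
$$

The map $\tau$ is an analytic diffeomorphism that rotates each centered circle, so it preserves area. Moreover,

$$
P_{n,\zeta}(\tau(z))=\operatorname{Re}\big(\zeta z^n(1+i|z|^2)^{2n}\big)
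$$

is again a polynomial with mean zero on circles.

Take $\phi*\nu_0$ as the anchor. Add any finite number of the densities $\phi*\nu_0+\epsilon P_{n,\zeta}h$, including the two with $n=1$. These densities are linearly independent, and their potentials have independent gradients at the origin, so the rank is $2$. For small $\epsilon$, their pullbacks under $\tau$ are also concept densities of compactly supported modulators. Yet $\tau$ agrees with any given isometry only on a null set. The conclusion of Example 2 fails.

### D.2 Equal ranks are not enough

On $\mathbb R^2$, let $p_n(c)=(n/\pi)e^{-n|c|^2}$ for $n=1,\dots,m$, with $m\ge2$. The observed and hidden ranks both equal $1$. Define a radial diffeomorphism by

$$
e^{-|\tau(z)|^2}=\tfrac12\big(e^{-|z|^2}+e^{-2|z|^2}\big).
$$

Comparing radial tail probabilities shows that $p_n$ pulls back to $\sum_{l=0}^n2^{-n}\binom nl\,p_{n+l}$. Deterministic indexing is thus indistinguishable from binomial random indexing, and $N$ is not identified.

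### D.3 Algebraic transitions need not be affine

On $\mathbb R^3$, let $\lambda_0=-|c|^2$. Obtain three further Gaussians by adding $-(c_1^2+c_2^2)$, $\ c_3$, or $\ c_1+c_2c_3$ to $\lambda_0$, and normalize all four. Their potentials have rank $3$.

Let $\tau$ fix $c_3$ and reflect $(c_1,c_2)$ across the line spanned by $(1,c_3)$. This rational diffeomorphism preserves volume and all four densities, and it is not affine.

### D.4 An unknown base density requires $k+2$ attributes

In (4), take $T=\mathrm{id}$ and attributes $0,\dots,k$. Give each attribute $a\ne1$ a single parameter $\theta_a$. Give attribute $1$ two distinct parameters, both strictly on the same side of the affine hyperplane through the others. This is an open condition, so the parameters can be chosen with algebraically independent coordinates. Here $\operatorname{rank}w=k+1$.

The potentials $\Delta_2,\dots,\Delta_k$ are affine with independent gradients. Along their common level lines, suitably oriented, the derivative of $\Delta_1$ lies between two positive constants. So $\Delta=(\Delta_1,\dots,\Delta_k)$ is a diffeomorphism of $\mathbb R^k$, and it is not affine.

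In the coordinates $z=\Delta(c)$, the densities are $q'(z)$ at the anchor and $q'(z)e^{z_a}$ at attribute $a$, for some positive $q'$. This is a feature-equivalent model of the form (4) with $T'=\mathrm{id}$, whose transition $\Delta^{-1}$ is not affine.
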